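# Robust two-dose vaccination with few scenarios and short gaps: an approximation scheme and matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Vaccination scheduling, Directed matching, Robust optimization, Approximation scheme, Computational complexity

## Abstract

In the Directed Robust Two-Dose Problem, the number of first doses in each time step must be fixed before one learns which of $K$ delivery scenarios occurs. Segschneider and Koster solved this problem in pseudo-polynomial time when $K$ and the largest gap $\varepsilon_{\max}$ between two doses are constant.

We strengthen their theorem to a fully polynomial-time approximation scheme. For nonnegative values and binary input length $L$, it reaches $1-\eta$ times the optimum in time $(L/\eta)^{O(K\varepsilon_{\max})}$. It meets every constraint if the instance has no storage or no speed limits. Otherwise it may exceed the speed limits by a factor $1+\eta$, and some violation is unavoidable unless P = NP. Under the Exponential Time Hypothesis, the order of the exponent is optimal. We also show that the problem is strongly NP-hard for two scenarios and unbounded gaps, a case that Segschneider and Koster left open, and for $\varepsilon_{\max}=3$ and unboundedly many scenarios.

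## 1. Introduction

Many vaccines are given in two doses, and the second must follow the first within a prescribed time frame. Every first dose therefore commits a part of a future delivery. When deliveries can be late, a planner has to announce first doses that can be completed however the supply develops. The number of doses in such a plan can run into the hundreds of millions, so it matters whether an algorithm is polynomial in this number or in its logarithm.

Segschneider and Koster [14] solved the deterministic problem by $b$-matching, and Calafiore et al. [3] treated uncertain supply with probabilistic constraints. The work closest to ours is [15], where Segschneider and Koster introduced the Directed Robust Two-Dose Problem and the Directed Robust Perfect $b$-Matching Problem. They proved strong NP-hardness for directed bandwidth 8 with many scenarios, and weak NP-hardness for directed bandwidth 3 with two scenarios. Their main result [15, Theorem 12] is a pseudo-polynomial algorithm for a constant number $K$ of scenarios and a constant largest gap $\varepsilon_{\max}$. They asked for the complexity when only $K$ is constant. Later they examined the matching problem and its variants on special graph classes [16]. For a related robust flow problem, Büsing et al. [2] proved strong NP-hardness with two scenarios. We are not aware of an earlier approximation scheme for the two-dose problem.

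A pseudo-polynomial dynamic program can often be turned into a fully polynomial-time approximation scheme (FPTAS) by rounding values or merging similar states, as in Ibarra and Kim [7] and Woeginger [17]. Neither method applies directly here. We show that the problem stays NP-hard for values in $\{0,1\}$ and constant $K$ and $\varepsilon_{\max}$, so rounding the values is not enough. The states, in turn, count doses that must be used up exactly. Integer programs with a path-like structure are in general hard even to satisfy, see Jansen and Kratsch [9], Ganian and Ordyniak [6], and Briański et al. [1].

We make three contributions. The main one, Theorem 13, is a $(1-\eta)$-approximation for nonnegative values that runs in time $(L/\eta)^{O(K\varepsilon_{\max})}$, where $L$ is the binary input length. It meets all constraints, except that it may exceed speed limits by a factor $1+\eta$ when there is also storage. For small $\eta$ it is exact, so it contains [15, Theorem 12]. Second, we prove matching lower bounds. Meeting the speed limits exactly is NP-hard, the exponent has the right order under the Exponential Time Hypothesis (ETH), and two scenarios with unbounded gaps give strong NP-hardness. The last result answers the question from [15]. Third, for many scenarios we lower the directed bandwidth needed for strong NP-hardness from 8 to 3 and solve bandwidth 2 in polynomial time.

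Section 2 defines the problems. Section 3 contains the complexity results, and Section 4 develops the approximation scheme, whose proof does not depend on Section 3.

## 2. Problem description and formulation

We use the model of [15] and abbreviate $\alpha=\varepsilon_{\min}\ge1$ and $\beta=\varepsilon_{\max}$. The time steps are $T=\{1,\dots,n\}$, and the *appointments* are the pairs in $E=\{(i,j)\in T^2:\alpha\le j-i\le\beta\}$. Appointment $(i,j)$ has a value $c_{ij}\in\mathbb Z_+$. In scenario $k\in\{1,\dots,K\}$, exactly $b^k_t\in\mathbb Z_+$ doses arrive at step $t$. Let $B^k_t=\sum_{i\le t}b^k_i$ and $B=\max_kB^k_n$. Step $t$ has a storage capacity $u_t$ and a speed limit $v_t$, both in $\mathbb Z_+\cup\{\infty\}$.

A solution of the *Directed Robust Two-Dose Problem* (DRTD) consists of a pre-schedule $x\in\mathbb Z_+^T$ and schedules $s^k\in\mathbb Z_+^E$. Write $y^k_t=\sum_is^k_{it}$, $X_t=\sum_{i\le t}x_i$ and $Y^k_t=\sum_{i\le t}y^k_i$, so that $X_t=Y_t^k=0$ for $t\le0$. For all $t$ and $k$ we require

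$$\sum_js^k_{tj}=x_t,\tag{1}$$
$$B^k_t-u_t\le X_t+Y^k_t\le B^k_t,\tag{2}$$
$$x_t+y^k_t\le v_t.\tag{3}$$

The value of a solution is $\min_kc^\top s^k$, and OPT is the largest value. An instance has *no storage* if $u\equiv0$, and *no speed limits* if $v\equiv\infty$. Without storage, (3) only says that $b_t^k\le v_t$.

The *Directed Robust Perfect $b$-Matching Problem* (DRPbM) is given by a digraph, arc values $c$ and vertex capacities $b^1,\dots,b^K$. A perfect $b^k$-matching assigns nonnegative integers to the arcs so that the arcs incident with each vertex $v$ sum to $b^k_v$. We seek one such matching per scenario, maximizing the smallest value. At each vertex that has an incoming arc, the sum over the outgoing arcs must be the same in all scenarios. The *directed bandwidth* is at most $\beta$ if the vertices can be numbered so that every arc leads forward by at most $\beta$ positions.

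**Remark 1.** In [15] it is assumed that all scenarios have the same total and that each is feasible on its own. Our algorithms do not need this, and our hardness results remain true under it. Indeed, our yes-instances satisfy the assumption, and it can be tested in polynomial time [14]. An instance violating it can thus be replaced by a fixed no-instance.

The following variant of [15, Lemma 6] transfers hardness between the two problems.

**Lemma 1.** *Consider a DRPbM instance with a numbering of directed bandwidth at most $\beta$, in which each vertex without incoming arcs has the same capacity in all scenarios. Take the vertices as time steps and the capacities as deliveries, with $\alpha=1$, no storage and no speed limits. Give value 1 to arcs and value 0 to all other appointments. Then the DRPbM instance is feasible if and only if the DRTD instance has a solution of value $B/2$.*

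**Proof.** Each schedule uses every dose on arrival and has at most $B/2$ appointments. In a solution of value $B/2$, the schedules therefore use only arcs and form a feasible family of matchings. Conversely, a feasible family has scenario-independent outgoing sums at all vertices. It is thus a DRTD solution, and every scenario has the total $2X_n=B$. □

### 2.1. The cumulative formulation

A *reservation* is a family $\ell=(\ell^1,\dots,\ell^K)$ of vectors in $\mathbb Z_+^E$. We treat $X_t$ and $Y^k_t$ as variables, with $x_t=X_t-X_{t-1}$ and $y_t^k=Y_t^k-Y_{t-1}^k$, and consider for all $t$ and $k$ the inequalities

$$x_t\ge\sum_j\ell^k_{tj},\qquad y^k_t\ge\sum_i\ell^k_{it},\qquad Y^k_n\ge X_n,\tag{4}$$
$$X_{t-\alpha}-Y^k_t\ge\sum_{i\le t-\alpha,\ j>t}\ell^k_{ij},\qquad Y^k_t-X_{t-\beta}\ge\sum_{i>t-\beta,\ j\le t}\ell^k_{ij}.\tag{5}$$

**Lemma 2.** *Integers $X_t,Y^k_t$ satisfy (4) and (5) if and only if they are the cumulative numbers of first and second doses of schedules $s^k\ge\ell^k$. Such schedules can be computed in polynomial time.*

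**Proof.** Fix $k$ and suppose first that $\ell^k=0$. Necessity is clear. For sufficiency, note that $X_n\le Y^k_n\le X_{n-\alpha}\le X_n$. Number the first doses and the second doses chronologically, and pair doses with equal numbers. Suppose that pair $p$ is given at steps $i$ and $j$. From $p\le Y^k_j\le X_{j-\alpha}$ we get $i\le j-\alpha$. If $i+\beta\le n$, then $p\le X_i\le Y^k_{i+\beta}$, so $j\le i+\beta$ in every case. The number $s^k_{ij}$ is the length of $(X_{i-1},X_i]\cap(Y^k_{j-1},Y^k_j]$.

For general $\ell^k$, subtract its cumulative numbers from $X$ and $Y^k$. The inequalities (4) and (5) say exactly that the differences satisfy (4) and (5) with the zero reservation. □

## 3. Complexity of the directed robust problems

### 3.1. Many scenarios

**Theorem 3.** *For arbitrary $K$, DRPbM with directed bandwidth at most 2 can be solved in polynomial time. So can DRTD with no storage and $\beta-\alpha\le1$.*

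**Proof.** Regard appointments as arcs. Form a bipartite graph with two copies $v^+,v^-$ of each vertex and an edge $v^+w^-$ for each arc $(v,w)$. In both cases this graph is a subgraph of a path.

Let $m^1,\dots,m^K$ be a solution. The entries of $m^k-m^1$ sum to $0$ at $v^+$ and to $b^k_v-b^1_v$ at $v^-$. For a DRPbM vertex without incoming arcs, the two numbers are exchanged. On a forest, these sums determine at most one vector $z^k$, which is integral and is found by removing leaves. If there is none, the instance is infeasible.

Otherwise the solutions are the families $(m+z^k)_k$, where $m$ is a perfect $b^1$-matching with $m\ge-z^k$ for all $k$. Their value is $c^\top m+\min_kc^\top z^k$. After subtracting the lower bounds, this is a weighted perfect $b$-matching problem, which is solvable in polynomial time [13]. □

**Theorem 4.** *If $K$ is part of the input, deciding whether $\mathrm{OPT}>0$ is strongly NP-hard for DRTD with $\alpha=1$, $\beta=3$, no storage and values in $\{0,1\}$. The same holds for DRPbM with directed bandwidth 3.*

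**Proof.** As in [15], we reduce from satisfiability with one scenario per clause. We may assume that no clause contains a variable twice, and that each variable occurs positively in some clause and is absent from some clause.

Each variable gets a block of ten steps. One dose arrives at each of the steps $1,\dots,5$ of the block, and a sixth arrives at step $p$. Here $p=4$ if the variable occurs positively in the clause, $p=6$ if it occurs negatively, and $p=7$ if it is absent. The appointments $(2,4)$ and $(3,6)$ of each block have value 1, and all others have value 0. Doses in different blocks are too far apart to be paired.

Each block has three first doses, and $x_1=1$. A scenario with $p=7$ forces a first dose at step 4 or later, and a scenario with $p=4$ forbids first doses after step 4. Hence $x_4=1$. The remaining first dose is given at step 2, which we read as *true*, or at step 3, which we read as *false*. Both choices can always be completed:

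| | $p=4$ | $p=6$ | $p=7$ |
|---|---|---|---|
| true | (1,3), (2,4), (4,5) | (1,3), (2,5), (4,6) | (1,3), (2,5), (4,7) |
| false | (1,2), (3,4), (4,5) | (1,2), (3,6), (4,5) | (1,2), (3,5), (4,7) |

Appointment $(2,4)$ needs *true* and $p=4$, while $(3,6)$ needs *false* and $p=6$. So a scenario can reach a positive value exactly if its clause is satisfied. The digraph $(T,E)$ gives the claim for DRPbM. □

### 3.2. Few scenarios

The next reductions start from a common problem. A *counter system* has $m$ counters, all initially zero, and $h$ steps. In step $i$ one chooses an integer $z_i\in[0,U_i]$ and adds $a_{ij}z_i$ to each counter $j$, where $U_i$ and $a_{ij}$ are given integers. A *test* $(i,j,d)$ demands that counter $j$ equals $d$ after step $i$. We assume that each counter is tested after the last step. The system is feasible if some choice passes all given tests.

The following lemma uses standard devices. For the repeated doubling in (a), compare [6,9]. For ETH bounds on integer programs with few equations, as in (b), see Fomin et al. [5].

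**Lemma 5.**

*(a) Feasibility of counter systems is NP-hard for $m=4$ and $a_{ij}\in\{0,\pm1\}$.*

*(b) For every $m$, a 3-SAT formula with $\mu$ clauses can be transformed into an equivalent system with $m$ counters, all $U_i=1$, and $\sum|a_{ij}|\le5\mu\cdot6^{\lceil\mu/m\rceil}$. The time is polynomial in $m$ and this bound. For $m=\mu$, all $a_{ij}$ lie in $\{0,\pm1\}$.*

**Proof.** (a) Take a Subset Sum instance whose numbers have $g$ bits. For each number $w$, start with a step that has coefficients $(1,0,0,0)$ and a variable $z\in\{0,1\}$. Then, for each bit $w_r$ of $w$, from the lowest to the highest, append three steps with coefficients

$$(-1,1,1,w_r),\qquad(1,-1,0,0),\qquad(1,0,-1,0).$$

After these steps, test counters 1, 2 and 3, respectively, for zero. The three steps add $w_r$ times counter 1 to counter 4 and double counter 1. After the last bit, empty counter 1 by a step $(-1,0,0,0)$ and a zero test. All these further steps have the bound $2^g$. Their total effect is to add $wz$ to counter 4, which is finally tested against the target.

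(b) We may assume that no clause contains a variable twice. A clause is satisfied exactly if its literals and two new binary variables can sum to 3. Divide these $\mu$ equations into $m$ sets of size at most $\lceil\mu/m\rceil$. Within each set, multiply the equations by $6^0,6^1,\dots$ and add them. Each original left-hand side lies in $\{0,\dots,5\}$, so the sum is equivalent to the set. Move constants to the right and use one counter per sum and one step per variable. □

**Lemma 6.** *Let $K\ge2$ and $w\ge1$, and consider a counter system with at most $(K-1)w$ counters and $P=\sum|a_{ij}|$. One can construct a DRPbM instance as in Lemma 1 that is feasible exactly if the system is. It has $K$ scenarios, $O(wP)$ vertices, capacities $O(P\max_iU_i)$ and directed bandwidth at most $8w+12$. The time is polynomial in $K$, $w$, $P$ and the size of the system.*

**Proof.** We first rewrite the system. For each step $i$ and counter $j$, create $|a_{ij}|$ pairs of *items*, and list all pairs in the order of their steps. Pair $p$ consists of items $2p-1$ and $2p$. An item $e$ of step $i$ has the bound $U(e)=U_i$ and a nonnegative integer variable $z(e)$. We require

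$$z(2p-1)+z(2p)=U(2p).\tag{6}$$

For each scenario we partition the items into *groups*, and we prescribe a *target* for the sum of $z$ over each group. We also color the groups with $w+1$ colors so that groups of equal color have disjoint spans. The span of a group is the interval from its first to its last item.

In scenario $K$, let $p,\dots,p'$ be the pairs of step $i$. We use the groups $\{2r,2r+1\}$ for $p\le r<p'$ in color 1, and the group $\{2p-1,2p'\}$ in color 2, all with target $U_i$. Together with (6), they say that the odd items of step $i$ have a common value $z_i$ and the even items have the value $U_i-z_i$.

Each other scenario is assigned at most $w$ counters, with one color per counter. Subtracting consecutive tests of a counter gives equations over disjoint intervals of steps. We write each equation as a group, taking the odd items of the pairs for $(i,j)$ if $a_{ij}>0$ and the even items if $a_{ij}<0$. The resulting constants are added to the target. All remaining items form one group of color $w+1$. Its target is $\sum_pU(2p)$ minus the other targets of the scenario, so its equation follows from the others and (6).

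The group equations and (6) are equivalent to the counter system. We may assume that each target lies between zero and the sum of the bounds in its group, since otherwise the system is infeasible. Empty groups are dropped.

We now build the digraph. Each item $e$ has a vertex $A_e$ of capacity $U(e)$. Each pair has a vertex $D_p$ of capacity $U(2p)$, with arcs to $A_{2p-1}$ and $A_{2p}$. The outgoing sums $z(e)$ at the vertices $A_e$ are then scenario-independent and satisfy (6).

Let $M=\sum_eU(e)$. For each item $e$ and color $j$, add a vertex $R_{e,j}$ of capacity $2M$ and sinks $G_{e,j}$ and $O_{e,j}$. For $e<2P$, also add a sink $C_{e,j}$. There is an arc from $A_e$ to $G_{e,j}$. There are arcs from $R_{e,j}$ to $G_{e,j}$, $O_{e,j}$, $C_{e-1,j}$ and $C_{e,j}$, as far as these exist. In a given scenario, the sinks have the following capacities.

- $G_{e,j}$ has capacity $g_{e,j}=U(e)$ if the group of $e$ has color $j$, and $g_{e,j}=0$ otherwise.
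- $C_{e,j}$ has capacity $f_{e,j}=M$ if $e$ and $e+1$ lie in the span of one group of color $j$, and $f_{e,j}=0$ otherwise. We put $f_{0,j}=f_{2P,j}=0$.
- $O_{e,j}$ has capacity $2M-g_{e,j}-f_{e-1,j}+d_{e,j}\ge0$. Here $d_{e,j}$ is the target of the group of color $j$ that ends at $e$, or zero if there is none.

Vertex $A_e$ must send $z(e)$ to the sink $G_{e,j}$ of its color. Let $\varphi_{e,j}$ be the amount on the arc $(R_{e,j},C_{e,j})$, with $\varphi_{0,j}=\varphi_{2P,j}=0$. The sinks determine the amounts on all other arcs leaving $R_{e,j}$. What remains are the conditions

$$0\le\varphi_{e,j}\le f_{e,j},\qquad\varphi_{e,j}=\varphi_{e-1,j}+z(e)\,[e\text{ has color }j]-d_{e,j}.$$

Thus $\varphi_{\cdot,j}$ holds the partial sums of a group, which never exceed $M$, and it must return to zero at the end of the group. This is possible exactly if every group meets its target.

Finally, arrange the vertices in blocks $e=1,\dots,2P$. Block $e$ starts with $D_p$ if $e=2p-1$. It continues with $A_e$ and all $R_{e,j}$, and it ends with all $G_{e,j}$, $O_{e,j}$ and $C_{e-1,j}$. A block has at most $4w+6$ vertices, and each arc leads forward within a block or into the next one. □

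We use ETH in the following form, which is equivalent to the usual one by Impagliazzo et al. [8]: there is $\sigma>0$ such that 3-SAT with $\mu$ clauses cannot be decided in time $O(2^{\sigma\mu})$.

**Theorem 7.** *The following statements hold for DRTD with no storage and values in $\{0,1\}$. They also hold for feasibility of DRPbM, with $\beta$ bounding the directed bandwidth.*

*(a) The problem is strongly NP-hard for $K=2$ if $\beta$ is part of the input.*

*(b) With binary encoding, it is NP-hard for $K=2$ and $\beta=44$.*

*(c) Assume ETH. There are $\tau>0$ and $\beta_0$ such that, for all fixed $K\ge2$ and $\beta\ge\beta_0$, the problem cannot be solved in time $O(L^{\tau K\beta})$, even if $L$ is the unary input length.*

**Proof.** By Lemma 1 it suffices to treat DRPbM. For (a), combine Lemma 5(b) and Lemma 6 with $m=w=\mu$. For (b), use Lemma 5(a) and $w=4$.

For (c), let $\beta\ge20$, $w=\lfloor\beta/20\rfloor$ and $m=(K-1)w$. Then $8w+12\le\beta$ and $m\ge K\beta/80$. By Lemmas 5(b) and 6, the construction time and the unary length are at most $\mu^{O(1)}2^{C\mu/(K\beta)}$ for an absolute constant $C$. Put $\tau=\sigma/(2C)$ and $\beta_0=\max\{20,C/\sigma\}$. An algorithm as in (c) would decide 3-SAT in time $\mu^{O(1)}2^{\sigma\mu/2}$. □

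### 3.3. Storage combined with speed limits

The hardness of DRTD in Theorem 7 comes from the objective. When storage and speed limits are both present, feasibility itself becomes hard.

**Theorem 8.** *With storage and speed limits, feasibility of DRTD is NP-hard for $K=2$, $\alpha=95$ and $\beta=97$. If $\alpha$ is part of the input, it is strongly NP-hard for $K=2$ and $\beta=\alpha+2$.*

**Proof.** Take a counter system with $m$ counters, $h$ steps and all $a_{ij}\in\{0,\pm1\}$. Let $R=\sum_iU_i$. We may assume that $|d|\le R$ for each test. We construct an equivalent instance with $\alpha=24m-1$ and $\beta=24m+1$ whose numbers are polynomial in $m$, $h$ and $R$. Both claims then follow from Lemma 5.

*A system of inequalities.* We first express the counter system in integer variables $\xi_t$, using inequalities of three types:

$$(P_t)\quad\xi_t+\xi_{t-\beta}\le\pi^+_t,\qquad(Q_t)\quad\xi_t+\xi_{t-\alpha}\ge\pi^-_t,\qquad(S_t)\quad\xi_{t+3}+\xi_{t+3-\beta}\le\xi_t+\xi_{t-\alpha}.$$

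Identify $t=24mr+p$, where $0\le p<24m$, with the grid position in row $r$ and column $p$. Away from the side borders, $(P_t)$ joins $(r,p)$ to $(r-1,p-1)$, and $(Q_t)$ joins it to $(r-1,p+1)$. Call a position *even* or *odd* according to the parity of $r+p$, and put $\zeta(r,p)=(-1)^r\xi(r,p)$.

For $i=0,\dots,h$, *band* $i$ consists of the rows $6i+6,\dots,6i+11$. Divide the columns into *strips* $1^+,1^-,\dots,m^+,m^-$ of width 12. Between bands $i-1$ and $i$, we *cut* strip $j^+$ if $a_{ij}=1$ and strip $j^-$ if $a_{ij}=-1$. Within the rows of the bands, the cuts divide the strips into rectangles. A *region* is either the set of even positions of such a rectangle or the set of odd positions of a band.

For all diagonal neighbors within a region, impose the corresponding inequality with right-hand side zero. Consider a diamond $(r,p)$, $(r-1,p\pm1)$, $(r-2,p)$ in a region. Its two $P$-inequalities make the sum of its four variables nonpositive, and its two $Q$-inequalities make it nonnegative. So all four are tight, and $\zeta$ is constant on the diamond. The diamonds of a region are connected and cover all its positions except corners. Hence $\zeta$ has one value on the region apart from the corners, which we do not use below.

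Let $z_i$ be the value of the odd region of band $i$ minus that of band $i-1$. We add the following inequalities, where $r=6i+6$.

1. For $i\ge1$, impose $(Q_t)$ and $(P_t)$ at $(r,11)$, with right-hand sides $0$ and $U_i$. They say that $0\le z_i\le U_i$.
2. If a strip with first column $p$ is cut between bands $i-1$ and $i$, impose $(S_t)$ at $(r,p+1)$ and at $(r,p+6)$. The first says that the value of the strip increases by at most $z_i$ across the cut. The second says that it increases by at least $z_i$.
3. For a test $(i,j,d)$, let $p$ be the last column of strip $j^+$. Impose $(Q_t)$ at $(r+3,p)$ and $(P_t)$ at $(r+4,p+1)$, both with right-hand side $-d$. They say that in band $i$, the value of $j^+$ minus the value of $j^-$ is $d$. Do the same for the initial conditions $(0,j,0)$.

The difference of the two strips thus follows counter $j$, so every integer solution $\xi$ solves the counter system. Conversely, a solution $z$ gives a solution $\xi$ with $|\xi_t|\le R$: start all regions of band 0 at zero, and put $\xi=0$ outside the bands.

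Call the steps $t,\dots,t+3$ *special* if $(S_t)$ is imposed. These intervals are disjoint and nonadjacent. No $P$- or $Q$-inequality is imposed at a special step, and at most one of each type is imposed at any other step.

*The instance.* Let $n'=24m(6h+18)$, $n=n'+\beta$ and $X^\circ_t=6R\min\{\max\{t,0\},n'\}$. Where $\pi_t^\pm$ is not yet defined, set it to $\pm2R$ for $\beta<t<n'$ and to zero otherwise. The vector $\xi$ obtained from a solution $z$ also satisfies these additional inequalities $(P_t)$ and $(Q_t)$. Start with no storage, no speed limits and

$$B^1_t=X^\circ_t+X^\circ_{t-\beta}+\pi_t^+,\qquad B^2_t=X^\circ_t+X^\circ_{t-\alpha}+\pi^-_t.$$

Both sequences are nondecreasing, since $|\pi^\pm_t|\le2R$. For each imposed $(S_t)$, move the deliveries of steps $t+1,\dots,t+4$ to step $t$. Also set $u_t=\dots=u_{t+3}=\infty$ and $v_{t+1}=v_{t+2}=v_{t+3}=8R$. This changes $B^k$ only at special steps.

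Suppose that the instance is feasible, and put $\xi=X-X^\circ$. At a step that is not special, $X_t+Y_t^k=B_t^k$ and $X_{t-\beta}\le Y^k_t\le X_{t-\alpha}$. Scenario 1 then gives $(P_t)$, and scenario 2 gives $(Q_t)$. Where $(S_t)$ is imposed, the speed limits give

$$X_{t+3}+X_{t+3-\beta}-X_t-X_{t-\alpha}\le(X_{t+3}+Y^1_{t+3})-(X_t+Y^1_t)\le24R.$$

The left-hand side equals $24R$ for $X^\circ$, so $(S_t)$ holds.

Conversely, take the vector $\xi$ obtained from a solution $z$ and put $X=X^\circ+\xi$. Then $0\le x_t\le8R$. At steps that are not special, set $Y^k_t=B^k_t-X_t$, that is,

$$Y^1_t=X^\circ_{t-\beta}+\pi^+_t-\xi_t,\qquad Y^2_t=X^\circ_{t-\alpha}+\pi^-_t-\xi_t.$$

The terms $\pi_t^\pm-\xi_t$ have absolute value at most $3R$ and vanish unless $\beta<t<n'$. Hence $Y^k$ does not decrease between two consecutive such steps. Together with $(P_t)$ and $(Q_t)$, the same bounds give $X_{t-\beta}\le Y^k_t\le X_{t-\alpha}$. Also $Y^k_n=X_n$.

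On a special interval $t,\dots,t+3$, set $Y^k_t=X_{t-\alpha}$ and $Y^k_{t+3}=X_{t+3-\beta}=X_{t+1-\alpha}$. By $(S_t)$, its last three steps use at most $24R$ doses in total. Each has at most $8R$ first doses, so the second doses can be distributed among them within the speed limits. The bounds $X_{i-\beta}\le Y^k_i\le X_{i-\alpha}$ hold on the whole interval because $X_{t+2-\beta}=X_{t-\alpha}$. Applied at $t-1$ and $t+4$, they show that $Y^k$ is also nondecreasing at both ends. Finally, (2) holds on the interval because $X_i+Y^k_i\le X_{t+4}+Y^k_{t+4}=B^k_i$. Lemma 2 now gives a feasible solution. □

## 4. Approximation scheme

Our algorithm is a dynamic program over time that keeps only one of several similar partial solutions. Replacing a partial solution by a similar one changes the number of doses it has used, so its continuation has to be repaired. We measure similarity against the range that each expression can take over all fractional solutions. We then show that some nearly optimal solution has enough slack, on the same scale, to absorb all repairs.

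Let $\eta\in(0,1]$. We may assume that $1/\eta$ is an integer, that $\beta\le n$, and that $u_t,v_t\le B$.

### 4.1. Defining the states

Let $W$ be the vector of the $N=(K+1)n$ variables $X_t$ and $Y^k_t$. The *cumulative system* consists of (2), (4), (5) and the inequalities $x_t\le v_t$ and $y^k_t\le v_t$. It does not contain (3). Let $\mathcal A=\{0,\pm W_1,\dots,\pm W_N\}$, regarded as a set of linear functions. Each inequality $f$ of the system has the form

$$a_f(W)-a'_f(W)+\lambda_f(\ell)\le r_f,\qquad a_f,a'_f\in\mathcal A,\quad r_f\in\mathbb Z,\tag{7}$$

where $\lambda_f(\ell)$ is a sum of at most $\gamma:=n^2$ entries of $\ell$. The *index* of $f$ is the step $t$ for which it is stated, and $Y^k_n\ge X_n$ has index $n$. We give $X_i$, $Y_i^k$ and $\ell^k_{ij}$ the index $i$. An inequality of index $t$ involves only indices in $[t-\beta,t]$.

Let $F$ be the number of inequalities, and put

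$$\theta=\frac\eta4,\qquad\kappa=N(\gamma+1)+1,\qquad\delta=\frac{\theta}{F(2Nn+\gamma+2\kappa)}.$$

Let $\Pi\subseteq[0,B]^N$ be the polytope of real solutions of (7) for $\ell=0$. If it is empty, the instance is infeasible. Otherwise, define for $a,a'\in\mathcal A$

$$\omega(a,a')=\max_{\Pi}(a-a')-\min_{\Pi}(a-a').$$

Let $\rho$ be the shortest-path distance in the complete graph on $\mathcal A$ with edge lengths $\lfloor\delta\omega(a,a')\rfloor$. It is an integer pseudometric with $\rho(-a,-a')=\rho(a,a')$. Since $\omega$ satisfies the triangle inequality and a path has at most $2N$ edges,

$$\delta\omega-2N\le\rho\le\lfloor\delta\omega\rfloor.\tag{8}$$

We write $\omega_f$ and $\rho_f$ for the values at $(a_f,a_f')$.

Let $\mathcal A_t\subseteq\mathcal A$ consist of $0$ and the signed variables with index in $(t-\beta,t]$. Fix a minimum spanning tree on $\mathcal A_t$ with respect to $\rho$, and orient its edges arbitrarily. The *cell* of $W$ at time $t$ is the list of the numbers

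$$\left\lfloor\frac{a(W)-a'(W)}{\rho(a,a')+1}\right\rfloor$$

over all tree edges $(a,a')$. A cell is *admissible* if each entry lies between its smallest and largest value on $\Pi$. By (8), each entry has at most $2N/\delta+2$ admissible values. So there are at most $(2N/\delta+2)^{2(K+1)\beta}$ admissible cells.

The next lemma provides the repair. It uses McShane's extension formula [12].

**Lemma 9.** *Let $W$ and $W'$ be integer assignments of the variables with index in $(t-\beta,t]$ that have the same cell. Then $W'-W$ extends to a vector $g\in\mathbb Z^N$ with $|a(g)-a'(g)|\le2N\rho(a,a')$ for all $a,a'\in\mathcal A$.*

**Proof.** Call a function on a subset of $\mathcal A$ *Lipschitz* if its values at any $a$ and $a'$ differ by at most $2N\rho(a,a')$. Put $d(a)=a(W')-a(W)$ for $a\in\mathcal A_t$. On a tree edge, equality of the cells gives $|d(a)-d(a')|\le\rho(a,a')$. For an arbitrary pair $a,a'$, the tree path has at most $2N$ edges, and each has length at most $\rho(a,a')$ because the tree is minimum. Thus $d$ is Lipschitz.

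The function $G(a)=\min_{a'\in\mathcal A_t}\big(d(a')+2N\rho(a,a')\big)$ is a Lipschitz extension of $d$ to $\mathcal A$. Since $d$ is odd and $\rho$ is invariant under negation, $H(a)=(G(a)-G(-a))/2$ is an odd Lipschitz extension of $d$.

Rounding toward zero is odd and nondecreasing, and it fixes integers. Increasing its argument by an integer $p\ge0$ increases its value by at most $p$. So rounding $H$ toward zero gives an odd, integer Lipschitz extension of $d$. Its values at $W_1,\dots,W_N$ form $g$. □

### 4.2. A nearly optimal solution with slack

We need a sensitivity statement in the spirit of Cook et al. [4]. Related rounding properties of systems with two unit coefficients per row are given by Kimura and Nakayama [10]. The form we use has a short direct proof.

**Lemma 10.** *Suppose that a system of inequalities $a(W)-a'(W)\le r$, with $a,a'\in\mathcal A$ and $r\in\mathbb Z$, has an integer solution. If $q\in\mathbb R^N$ violates each inequality by at most $\gamma$, then there is an integer solution $W$ with $\|W-q\|_\infty\le\kappa$.*

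**Proof.** Let $W^*$ be an integer solution, and round $q-W^*$ to a nearest integer vector $g$. Then $W^*+g$ violates each inequality by at most $\gamma+1$.

Let $0=z_0<z_1<\cdots$ be the distinct numbers among $0,|g_1|,\dots,|g_N|$. Define

$$\phi(0)=0,\qquad\phi(z_i)=\phi(z_{i-1})+\max\{0,z_i-z_{i-1}-\gamma-1\},\qquad\phi(-z_i)=-\phi(z_i).$$

Then $|\phi(z)-z|\le N(\gamma+1)$. Summing over consecutive gaps shows that $\phi(z)-\phi(z')\le\max\{0,z-z'-\gamma-1\}$ for all $z,z'$ in the domain.

Put $W=W^*+\phi(g)$, with $\phi$ applied to each coordinate. If an inequality has slack $\sigma\ge0$ at $W^*$, then $a(g)-a'(g)\le\sigma+\gamma+1$. Since $\phi$ is odd, it follows that $a(\phi(g))-a'(\phi(g))\le\sigma$. Hence $W$ is a solution, and $\|W-q\|_\infty\le\kappa$. □

Let $\Lambda$ consist of $0$ and the numbers $\lceil(1+\theta)^i\rceil\le B$ with $i\in\mathbb Z_+$. Rounding an integer in $[0,B]$ down to $\Lambda$ loses at most a factor $1+\theta$. Call a reservation *sparse* if its entries lie in $\Lambda$ and each $\ell^k$ has at most $3\beta$ nonzero entries with index in any $\beta$ consecutive steps.

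**Lemma 11.** *If the instance is feasible, there are a sparse reservation $\ell$ and an integer vector $W$ such that*

*(i) $c^\top\ell^k\ge(1-2\theta)\mathrm{OPT}$ for all $k$;*

*(ii) each inequality $f$ of (7) holds with slack at least $2Nn\rho_f$;*

*(iii) $x_t+y^k_t\le(1+2\theta)v_t$ for all $t$ and $k$.*

**Proof.** Take an optimal family of schedules $s=(s^k)_k$, with cumulative vector $W^*$ and dose numbers $x^*_t$ and $y^{*k}_t$. For fixed dose numbers, the schedules of one scenario are the integer points of a transportation polytope. We may thus choose each $s^k$ to be a vertex. Its support is then a forest in the bipartite graph of first-dose and second-dose steps. Appointments starting in $\beta$ consecutive steps touch at most $3\beta$ nodes of this graph, so at most $3\beta$ of them are used.

Obtain $\ell$ by rounding each entry of $\lceil(1-\theta)s\rceil$ down to $\Lambda$. Entry by entry,

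$$(1-2\theta)s\le\ell\le\min\{s,(1-\theta)s+1\}.$$

So $\ell$ is sparse and satisfies (i).

For each $f$, some point of $\Pi$ has slack at least $\omega_f$ in $f$ for the zero reservation. The average $W^\circ$ of these $F$ points has slack at least $\omega_f/F$ in every $f$. Put $q=(1-\theta)W^*+\theta W^\circ$. By Lemma 2, $W^*$ satisfies (7) with the reservation $s$. Hence the slack of $(q,\ell)$ in $f$ is at least

$$(1-\theta)\lambda_f(s)+\frac{\theta\omega_f}F-\lambda_f(\ell)\ \ge\ \frac{\theta\omega_f}F-\gamma.\tag{9}$$

Now fix $\ell$ in (7) and add the inequalities

$$x_t\le x^*_t+\lfloor\theta v_t\rfloor,\qquad y^k_t\le y^{*k}_t+\lfloor\theta v_t\rfloor.\tag{10}$$

Since $\ell\le s$, the enlarged system has the integer solution $W^*$. By (9), the point $q$ violates (7) by at most $\gamma$. It violates (10) by at most 1, because $x_t,y_t^k\le v_t$ on $\Pi$. Lemma 10 gives an integer solution $W$ with $\|W-q\|_\infty\le\kappa$, and (iii) follows from (10).

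If $\rho_f=0$, then (ii) only asks for feasibility. Otherwise $\delta\omega_f\ge\rho_f\ge1$ by (8). By (9), the slack of $(W,\ell)$ is then at least

$$\frac{\theta\omega_f}F-\gamma-2\kappa=\delta\omega_f(2Nn+\gamma+2\kappa)-\gamma-2\kappa\ge2Nn\rho_f.\qquad\square$$

### 4.3. Recursive computation of partial solutions

A *partial solution of length $t$* assigns integers to the variables of index at most $t$, and elements of $\Lambda$ to the reservation entries of index at most $t$. It must satisfy all inequalities (7) of index at most $t$, and $x_i+y^k_i\le(1+\eta)v_i$ for all $i\le t$ and all $k$. Its *state* consists of

- its cell at time $t$;
- its reservation entries with index in $(t-\beta,t]$;
- for each $k$, the class of the value $\sum_{i\le t}\sum_jc_{ij}\ell^k_{ij}$.

The classes are $\{0\}$ and the intervals $[(1+\theta/n)^p,(1+\theta/n)^{p+1})$, $p\in\mathbb Z_+$, that meet $[1,n^2B\max c]$. A state is *admissible* if its cell is admissible and it lists at most $3\beta$ nonzero reservation entries per scenario.

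We compute sets $\mathcal P_0,\dots,\mathcal P_n$, starting with the empty partial solution in $\mathcal P_0$. For each admissible state at time $t$, we check whether some member of $\mathcal P_{t-1}$ extends to a partial solution of length $t$ with this state. If so, we put one such extension into $\mathcal P_t$.

**Lemma 12.** *If the instance is feasible, $\mathcal P_n$ has a member whose reservation has value at least $(1-\eta)\mathrm{OPT}$ in every scenario.*

**Proof.** Take $(W,\ell)$ from Lemma 11. For $t=0,\dots,n$, we construct a complete integer assignment $Z_t$ of the variables and reservation entries with four properties.

1. The part of $Z_t$ with index at most $t$ belongs to $\mathcal P_t$.
2. Its reservation agrees with $\ell$ on all indices above $t-\beta$.
3. Each inequality $f$ of index above $t$ has slack at least $2N(n-t)\rho_f$. Moreover, $x_i+y^k_i\le(1+2\theta+2\theta t/n)v_i$ for $i>t$.
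4. Its reservation has value at least $(1+\theta/n)^{-t}c^\top\ell^k$ in scenario $k$.

We start with $Z_0=(W,\ell)$. Suppose that $Z_{t-1}$ is given. By properties 1 and 3, it satisfies all of (7), so its variables form a point of $\Pi$. Its part with index at most $t$ is a partial solution that extends a member of $\mathcal P_{t-1}$. The state of this part is admissible, by property 2 and the sparsity of $\ell$. Hence $\mathcal P_t$ contains a partial solution $Z'$ with the same state.

Lemma 9 extends the difference between $Z'$ and $Z_{t-1}$ on the variables with index in $(t-\beta,t]$ to a vector $g$. Let $Z_t$ agree with $Z'$ on all indices up to $t$. On later indices, add $g$ to the variables of $Z_{t-1}$ and keep its reservation. Properties 1, 2 and 4 follow from the equality of the states.

An inequality $f$ of index above $t$ involves only indices above $t-\beta$. On all these indices, the variables have changed by $g$ and the reservation is unchanged. So its slack falls by at most $2N\rho_f$. Furthermore, $0\le x_i\le v_i$ on $\Pi$, so for $i>t$ the number $x_i$ changes by at most

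$$2N\rho(X_i,X_{i-1})\le2N\delta v_i\le\theta v_i/n.$$

The same holds for $y^k_i$. This proves property 3.

Finally, $Z_n\in\mathcal P_n$, and $(1+\theta/n)^{-n}(1-2\theta)\ge(1-\theta)(1-2\theta)\ge1-\eta$. □

### 4.4. The algorithm

**Algorithm 1** (approximation scheme for DRTD).

1. If $\Pi$ is empty, report infeasibility. Otherwise compute $\omega$ by linear programming, and then $\rho$ and the spanning trees.
2. Compute $\mathcal P_1,\dots,\mathcal P_n$. If $\mathcal P_n$ is empty, report infeasibility.
3. Choose $(W,\ell)\in\mathcal P_n$ maximizing $\min_kc^\top\ell^k$, and return the schedules $s^k\ge\ell^k$ given by Lemma 2.

**Theorem 13.** *On a DRTD instance with $K$ scenarios, nonnegative values and binary length $L$, Algorithm 1 runs in time $(L/\eta)^{O(K\varepsilon_{\max})}$. If the instance is feasible, it returns a pre-schedule and schedules that satisfy (1) and (2) exactly, with*

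$$\min_kc^\top s^k\ge(1-\eta)\mathrm{OPT}\qquad\text{and}\qquad x_t+y^k_t\le(1+\eta)v_t\quad\text{for all }t,k.$$

**Proof.** The guarantees follow from Lemmas 2 and 12, since $c\ge0$.

For the running time, note that $1/\delta$, $|\Lambda|$ and the number of value classes are polynomial in $L/\eta$. At each time there are at most $(2N/\delta+2)^{2(K+1)\beta}$ admissible cells. There are at most $(\beta^2|\Lambda|+1)^{3\beta K}$ admissible lists of reservation entries, and $(L/\eta)^{O(K)}$ lists of classes. So the number of admissible states is $(L/\eta)^{O(K\beta)}$, and this also bounds $|\mathcal P_t|$.

It remains to test whether a given member of $\mathcal P_{t-1}$ extends to a given state. The state prescribes the new reservation entries. We can therefore check the earlier entries and the value classes directly. Only $X_t,Y^1_t,\dots,Y^K_t$ are unknown. They are constrained by the inequalities of index $t$, by the cell, and by

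$$X_t+Y^k_t\le X_{t-1}+Y^k_{t-1}+\lfloor(1+\eta)v_t\rfloor.$$

Each nontrivial condition either bounds one unknown or involves two unknowns with coefficients $\pm1$. For such systems, an integer solution can be found, or shown not to exist, in polynomial time [11]. The remaining steps also take polynomial time per state. □

**Corollary 14.** *Let $K$ and $\varepsilon_{\max}$ be constant, and let the values be nonnegative. Then DRTD has an FPTAS on instances with no storage, and on instances with arbitrary storage and no speed limits. On all instances it can be solved exactly in pseudo-polynomial time.*

**Proof.** Without storage, (2) gives $x_t+y^k_t=b^k_t$, so (3) can be checked in advance. Without speed limits there is nothing to check. For the last claim, choose $1/\eta=1+B\max\{1,\max c\}$. Then $\eta v_t<1$ and $\eta\,\mathrm{OPT}<1$, and integrality makes the output feasible and optimal. □

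## 5. Conclusion

For a constant number of scenarios and a constant largest gap, the pseudo-polynomial algorithm of Segschneider and Koster can be replaced by an approximation scheme that is polynomial in the binary input length and in $1/\eta$. The scheme relaxes only the speed limits, and only when there is also storage.

Unless P = NP, none of these restrictions can simply be dropped. Theorems 4 and 7(a) exclude an FPTAS when either parameter is unbounded, and Theorem 8 excludes meeting the speed limits exactly in general. Theorem 7(b) excludes an exact polynomial algorithm, as well as any approximation algorithm for DRPbM with two scenarios and directed bandwidth 44. Under ETH, Theorem 7(c) and the choice of $\eta$ in Corollary 14 show that the exponent $O(K\varepsilon_{\max})$ has the optimal order.

The constant in this exponent is large, and we have not implemented the scheme. The reduction in Theorem 8 forbids storage at most time steps, so it remains open whether an FPTAS can meet the speed limits exactly when storage is unlimited.
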